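# Traps of the Distributed Subgradient Method with Random Quantization

Claude

*Autonomous unpublished manuscript*

**Abstract.** The distributed subgradient method with random quantization rounds every message to a fixed grid without bias. The rounding error is usually treated as generic noise, which should help the iterates leave saddle points. We ask which saddle points the method can actually converge to. For polynomial stepsizes with exponents $1/2<b<a<1$, we decide this for every nondegenerate saddle whose unstable eigenspace involves all coordinates, and in particular for every nondegenerate local maximum. Such a point is a limit with positive probability if and only if it lies on the grid and is stationary for each agent separately. In that case it attracts nearby initializations with probability close to one, and on convergence the messages become constant after finitely many iterations. We determine the worst-case order of the capture radius, with constants independent of the network and the dimension. The origin in phase retrieval is such a trap at every bit length. For smooth objectives, one random shift of the grid removes all traps, including degenerate and non-isolated ones.

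**Index Terms:** Distributed optimization, nonconvex optimization, random quantization, saddle points, stochastic approximation.

## I. Introduction

In distributed optimization, a network of agents minimizes the average of private objective functions by exchanging estimates between neighbors. Digital links force these estimates to be quantized. A standard way to retain exact convergence is to round them at random and use two stepsizes: $\beta_k$ for mixing and a smaller $\alpha_k$ for the subgradient [2], [3]. Xia, Du and Ren [1] studied this iteration, under the name GDSRQ, for weakly convex objectives and tested it on phase retrieval.

For nonconvex objectives, a stationarity bound does not say whether the limit is a minimizer. This article asks how the position of the quantization grid affects the answer.

The grid matters for the following reason. When all agents are close to one grid point, they nearly always transmit that point. The mixing step then pulls them towards it with strength $\beta_k$, while negative curvature pushes them away with the smaller strength $\alpha_k$. The pull is cancelled only on average, by rare messages that point elsewhere. If those messages stop occurring, even a local maximum attracts the iterates.

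### A. Main Contributions

**Capture.** Every grid point at which all local gradients vanish attracts the iterates with positive probability, whatever its Hessian (Theorem 1). For grid spacing $\Delta$, capture is likely within a distance of order $\Delta\beta_k^2/\alpha_k$ at iteration $k$. This is much larger than one rounding perturbation $\Delta\beta_k$, and the order cannot be improved in general.

**Avoidance.** A strict saddle is avoided almost surely if one of its unstable coordinates is off the grid (Theorem 2). Almost every shift of the grid achieves this for all strict saddles at once (Proposition 1).

**Classification.** The delicate case is a saddle on the grid at which the local gradients cancel without vanishing. The rounding variance tends to zero there, but we show that disagreement between the agents still forces escape (Theorem 3). This yields a necessary and sufficient condition (Theorem 4).

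### B. Related Works

The analyses in [1]–[3] use the unbiasedness of the quantizer and an upper bound on its variance, so they do not see the location of the grid. Classical avoidance theorems [5]–[7] and their distributed versions [8], [9] need a lower bound on the noise at the saddle. For example, [9, Theorem 3] treats nondegenerate saddles under gradient noise that is exciting in every direction. Rounding noise has no such lower bound.

The closest work in optimization is that of Bo and Wang [4], who obtain saddle avoidance from quantization. Their quantizer alternates between two sets of levels so that its noise cannot vanish persistently. We determine what happens with the ordinary fixed quantizer, and show that one initial shift suffices for almost sure avoidance. We do not give bounds on the escape time.

The closest work in probability is that of Lamberton, Pagès and Tarrès [10]. They showed that the two-armed bandit algorithm can converge to a noiseless repulsive endpoint of $[0,1]$, and Theorem 1(i) adapts their infinite-product argument. Without gradients, the dynamics within one grid cell is a network of reinforced processes, whose polarization is studied in [11]. Attraction to invariant sets through state-dependent gradient noise appears in [12], [13]. Kim and Park [14] study the effect of the grid on centralized gradient descent for convex quadratics when the iterates themselves are rounded. To our knowledge, no earlier work gives the capture radius or the role of heterogeneous local gradients found here.

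Our avoidance proofs compare two runs of the algorithm. A related coupling is used in [15].

## II. Preliminaries

### A. Notations and Definitions

The symbol $\|\cdot\|$ denotes the Euclidean or Frobenius norm, and $x^l$ is coordinate $l$ of $\mathbf x\in\mathbb R^d$. For $S\subset\{1,\dots,d\}$, let $\|\mathbf x\|_S=\sum_{l\in S}|x^l|$. The matrix $\mathbf X_k$ has rows $\mathbf x_{1,k},\dots,\mathbf x_{N,k}$ with mean $\bar{\mathbf x}_k$, and $\Pi=\mathbf I-\mathbf 1\mathbf 1^T/N$. Positive constants $c,C$ may change from line to line.

The objective is $f=\frac1N\sum_i f_i$. The feasible set $\mathcal X$ is a product of closed intervals, bounded or not, as in both experiments of [1].

**Definition 1 (Strict saddle).** An interior point $\mathbf x_*$ of $\mathcal X$, near which all $f_i$ are $C^2$, is a *strict saddle* if $\nabla f(\mathbf x_*)=0$ and $\mathbf H=\nabla^2f(\mathbf x_*)$ has a negative eigenvalue. It is *nondegenerate* if $\mathbf H$ is invertible. Its *unstable support* $U(\mathbf x_*)$ is the set of $l$ such that $v^l\ne0$ for some eigenvector $\mathbf v$ of $\mathbf H$ with a negative eigenvalue.

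The unstable support is all of $\{1,\dots,d\}$ at a nondegenerate local maximum. The same holds for an open dense subset of the symmetric matrices that have a negative eigenvalue.

**Definition 2 (Trap).** Let $\Gamma$ be the event that $\mathbf x_{i,k}\to\mathbf x_*$ for all $i$. A strict saddle is a *trap* if $\mathrm P(\Gamma)>0$ for some initialization.

### B. Distributed Subgradient with Random Quantization

The grid is $\mathbf u+\Delta\mathbb Z^d$, with $\mathbf u=0$ in [1]. The points of $u^l+\Delta\mathbb Z$ are the *levels* of coordinate $l$. The message $\mathbf q_{i,k}$ rounds each coordinate of $\mathbf x_{i,k}$ to one of the two adjacent levels without bias, independently over agents, coordinates and iterations. The update is

$$\mathbf x_{i,k+1}=\mathcal P_{\mathcal X}\Big[(1-\beta_k)\mathbf x_{i,k}+\beta_k\sum_j a_{ij}\mathbf q_{j,k}-\alpha_k\mathbf g_i(\mathbf x_{i,k})\Big]. \tag{1}$$

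Here $\mathcal P_{\mathcal X}$ is the Euclidean projection, and $\mathbf g_i$ is a measurable subgradient selection, equal to $\nabla f_i$ where $f_i$ is $C^1$.

Let $\mathscr F_k$ be the history before the messages of iteration $k$ are drawn, and let $\mathbf E_k$ have rows $\mathbf q_{i,k}-\mathbf x_{i,k}$. Given $\mathscr F_k$, its entries are independent, centered and bounded by $\Delta$. If $x^l_{i,k}$ is at distance $t$ from the nearest level, then

$$\operatorname{Var}(q^l_{i,k}\mid\mathscr F_k)=t(\Delta-t)\in[\Delta t/2,\ \Delta t]. \tag{2}$$

The following two assumptions hold throughout.

**Assumption 1.** The matrix $\mathbf A=[a_{ij}]$ is symmetric, doubly stochastic and irreducible.

**Assumption 2.** We have $\alpha_k>0$, $0<\beta_k\le1$, $\sum\alpha_k=\infty$, $\sum\beta_k^2<\infty$ and $\alpha_k/\beta_k\to0$.

Some results concern the polynomial stepsizes

$$\alpha_k=\alpha_0(k+1)^{-a},\qquad \beta_k=\beta_0(k+1)^{-b},\qquad \tfrac12<b<a\le1. \tag{3}$$

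These exponents include all those allowed in [1, Theorem 2].

## III. Main Results and Convergence Analysis

The proofs are in the Appendix.

### A. Capture by the Grid

Let $\mathbf x_*\in\mathcal X$, and let $S$ be a nonempty set of coordinates $l$ for which $x_*^l$ is a level. Suppose that for some $\nu\ge0$ and $0<r_0\le\Delta/2$,

$$\|\mathbf g_i(\mathbf x)\|_S\le\nu\|\mathbf x-\mathbf x_*\|_S\quad\text{for all }i\text{ and all }\mathbf x\in\mathcal X\text{ with }\|\mathbf x-\mathbf x_*\|_S\le r_0. \tag{4}$$

With $S=\{1,\dots,d\}$, this holds at every grid point where the local gradients vanish and are locally Lipschitz. Define

$$m_k=\sum_i\|\mathbf x_{i,k}-\mathbf x_*\|_S,\qquad \pi_{n,k}=\prod_{t=n}^{k-1}(1-\beta_t+\nu\alpha_t),\qquad \Lambda_n=\sum_{k\ge n}\pi_{n,k}.$$

Let $\Omega_n$ be the event that $m_k\le r_0$ and $q^l_{i,k}=x_*^l$ for all $k\ge n$, all $i$ and all $l\in S$. We call $\Omega=\bigcup_n\Omega_n$ the event of *capture*.

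**Theorem 1.** *Assume (4) and $k\beta_k\to\infty$.*

*(i) Every $\Lambda_n$ is finite. Whenever $m_n\sup_{k\ge n}\pi_{n,k}\le r_0$,*

$$\mathrm P(\Omega_n\mid\mathscr F_n)\ge \exp(-2\Lambda_nm_n/\Delta).$$

*On $\Omega$, we have $m_k\le\exp\big(-(1-o(1))\sum_{t<k}\beta_t\big)$.*

*(ii) Under (3), there are $n_0$ and numbers $\theta_n\asymp\alpha_n/\beta_n^2$, depending only on $\nu$ and the stepsizes, such that*

$$\mathrm P(\Omega\mid\mathscr F_n)\ge e^{-\theta_nm_n/\Delta}-e^{-\theta_nr_0/\Delta}\qquad(n\ge n_0). \tag{5}$$

Since $\theta_n\to\infty$, the probability in (5) tends to one when $m_n=o(\Delta\beta_n^2/\alpha_n)$.

**Remark.** This radius has the best possible order. Take $\mathcal X=\mathbb R$, $f_i(x)=-x^2/2$, $u=x_*=0$ and all $x_{i,n}\ge0$. The iterates stay nonnegative, and $m_k/\prod_{t=n}^{k-1}(1+\alpha_t)$ is a martingale. By (2), its variance given $\mathscr F_n$ is at most

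$$\Delta m_n\sum_{k\ge n}\beta_k^2\prod_{t=n}^k(1+\alpha_t)^{-1}\le \Delta m_n\beta_n^2/\alpha_n,$$

because $\beta_k^2/\alpha_k$ decreases. Chebyshev's inequality gives $\mathrm P(m_k\to0\mid\mathscr F_n)\le\Delta\beta_n^2/(\alpha_nm_n)$.

With exact messages, the same example has $\bar x_{k+1}=(1+\alpha_k)\bar x_k$, which cannot tend to zero from a nonzero value. The capture is therefore caused by quantization.

### B. Saddle Points off the Grid

**Theorem 2.** *Let $\mathbf x_*$ be a strict saddle such that $x_*^l$ is not a level for some $l\in U(\mathbf x_*)$. Then there is an open ball $B$ around $\mathbf x_*$ such that, for every initialization,*

$$\mathrm P(\mathbf x_{i,k}\in B\text{ for all }i\text{ and all large }k)=0.$$

A continuum of saddles may cross the grid hyperplanes for every shift $\mathbf u$. Nevertheless, a generic shift makes Theorem 2 apply at each of its points.

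**Proposition 1.** *Let all $f_i$ be $C^2$ and let $f$ be $C^{d+1}$ on an open set $O\subset\mathcal X$. For Lebesgue almost every $\mathbf u$, and then for every initialization, the probability that the agents converge to some strict saddle in $O$ is zero.*

### C. Stationary Points on the Grid

In this subsection we add the following hypothesis.

**Assumption 3.** The stepsizes satisfy (3) with $a<1$. The point $\mathbf x_*$ is interior to $\mathcal X$, all $f_i$ are $C^3$ near it, $\nabla f(\mathbf x_*)=0$, and $\mathbf H=\nabla^2 f(\mathbf x_*)$ is invertible.

We write $e_k\preceq k^{-s}$ on an event if, almost surely on that event, $e_k=O(k^{-s+\delta})$ for every $\delta>0$. Put

$$s_*=\min\{2b-a,\ a-b\},\qquad t_*=(2b-a+s_*)/2 .$$

Then $0<s_*\le t_*\le 2b-a<b$.

**Lemma 1.** *Let Assumption 3 hold at a grid point $\mathbf x_*$.*

*(a) On $\Gamma$, $\|\mathbf X_k-\mathbf 1\mathbf x_*^T\|\preceq k^{-s_*}$.*

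*(b) If all $\nabla f_i(\mathbf x_*)=0$, then $s_*$ may be replaced by $2b-a$ in (a).*

*(c) Let $\mathbf X'$ be an independent copy of $\mathbf X$, with convergence event $\Gamma'$. On $\Gamma\cap\Gamma'$,*

$$\|\mathbf X_k-\mathbf X'_k\|\preceq k^{-t_*},\qquad \|\Pi(\mathbf X_k-\mathbf X_k')\|\preceq k^{-t_*-(a-b)/2}.$$

**Theorem 3.** *Let Assumption 3 hold at a grid point $\mathbf x_*$, and let the initialization be arbitrary.*

*(i) If $\mathbf x_*$ is a strict saddle and $\partial_lf_i(\mathbf x_*)\neq0$ for some $i$ and some $l\in U(\mathbf x_*)$, then $\mathrm P(\Gamma)=0$.*

*(ii) If all $\nabla f_i(\mathbf x_*)=0$, then $\Gamma=\Omega$ almost surely, where $S=\{1,\dots,d\}$.*

Part (ii) also covers minimizers. Almost every run that converges to a common nondegenerate minimizer on the grid eventually transmits exactly that point. Its error is then at most $\exp(-ck^{1-b})$. For comparison, exact messages with the same stepsizes and $f_i=\|\mathbf x\|^2/2$ give $\bar{\mathbf x}_{k+1}=(1-\alpha_k)\bar{\mathbf x}_k$, which is the slower rate $\exp(-\Theta(k^{1-a}))$.

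We can now state the classification.

**Theorem 4.** *Let $\mathbf x_*$ be a strict saddle that satisfies Assumption 3 and has $U(\mathbf x_*)=\{1,\dots,d\}$. The following are equivalent.*

1. *The point $\mathbf x_*$ is a trap.*
2. *$\mathrm P(\Gamma)\to1$ as the initial points $\mathbf x_{1,0},\dots,\mathbf x_{N,0}$ tend to $\mathbf x_*$.*
3. *The point $\mathbf x_*$ lies on the grid and $\nabla f_i(\mathbf x_*)=0$ for every $i$.*

Indeed, Theorems 2 and 3(i) give $1\Rightarrow3$, Theorem 1(i) gives $3\Rightarrow2$, and $2\Rightarrow1$ is immediate.

**Remark.** Theorems 1 and 2 include $a=1$, but we do not prove Theorem 3 at that endpoint. For degenerate saddles and for smaller unstable supports, our sufficient conditions for capture and for avoidance do not cover every case.

## IV. Examples

We take $\mathbf u=0$ and stepsizes (3).

### A. Phase Retrieval

The weakly convex experiment in [1] uses

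$$f_i(\mathbf x)=\frac1M\sum_{j=1}^M\big|\langle\mathbf p_{ij},\mathbf x\rangle^2-\langle\mathbf p_{ij},\mathbf x^\dagger\rangle^2\big|,$$

with independent standard Gaussian vectors $\mathbf p_{ij}$ and a signal $\mathbf x^\dagger\ne0$. Almost surely, each $f_i$ agrees near the origin with a concave quadratic that is stationary there. If $NM\ge d$, the origin is a nondegenerate local maximum of $f$.

The origin belongs to the grid at every bit length. Fix the data and the stepsizes, and start all agents within distance $\varepsilon$ of the origin. By Theorem 1(i), they converge to this local maximum with probability $1-O(\varepsilon/\Delta)$ as $\varepsilon\to0$. By Theorem 2, shifting the grid so that it misses the origin reduces this probability to zero.

### B. Failure in High Dimension

Capture does not require the initial vector to be small. Let every agent have

$$f_i(\mathbf x)=\tfrac14\sum_{l=1}^d\big((x^l)^2-1\big)^2\quad\text{on }[-2,2]^d,$$

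and draw a common initial point uniformly from $[-1,1]^d$. The local minimizers are the points of $\{\pm1\}^d$, and all of them are global.

The columns of $\mathbf X_k$ are independent and identically distributed processes. By Theorem 1(i) with $S=\{l\}$, each tends to zero with a probability $p>0$ that does not depend on $d$. Hence, for fixed $\Delta$, network and stepsizes, the probability of converging to a local minimizer is at most $(1-p)^d$.

Already for $d=1$, the Moreau envelope along the iterates tends to $1/4$ with positive probability, while its minimum is $0$. Thus the assertion in [1, Theorem 2] that the envelope converges to its minimum fails, even if "minimum" is weakened to "local minimum". The last step of that proof treats the envelope as convex. The example is consistent with convergence to stationarity.

## Appendix

Except in Appendix D, we normalize $\mathbf x_*=0$ and $\Delta=1$. The change of variable $(\mathbf x-\mathbf x_*)/\Delta$, with the objectives divided by $\Delta^2$, preserves (1), the Hessians and $\nu$. We use Lévy's zero–one law in the form $\mathrm P(F\mid\mathscr F_n)\to 1_F$ almost surely, for events $F$ determined by the run.

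### A. Proof of Theorem 1

Suppose $m_k\le r_0$. For $l\in S$, the variable $|q^l_{i,k}|$ is conditionally Bernoulli with parameter $|x^l_{i,k}|\le1/2$. Let $\zeta_k$ be the sum of these variables. Projection onto an interval containing zero does not increase absolute values, and the columns of $\mathbf A$ sum to one. Hence (4) gives

$$m_{k+1}\le(1-\beta_k+\nu\alpha_k)m_k+\beta_k\zeta_k. \tag{6}$$

The function $p\mapsto\ln(1-p+pe^{-t})$ is concave, so it lies above its chord on $[0,1/2]$. By independence,

$$\mathbb E[e^{-t\zeta_k}\mid\mathscr F_k]\ge e^{-h(t)m_k},\qquad h(t)=-2\ln\frac{1+e^{-t}}2\le t-\frac{t^2}{4+t}\qquad(t\ge0). \tag{7}$$

The bound on $h$ follows from $h'(t)=2/(1+e^t)\le(1+t/4)^{-2}$. Letting $t\to\infty$ gives $\mathrm P(\zeta_k=0\mid\mathscr F_k)\ge e^{-2m_k}$.

*(i)* Eventually $\beta_k-\nu\alpha_k\ge2/k$. Thus $\pi_{n,k}=O(k^{-2})$ and $\Lambda_n<\infty$. If $\zeta_n=\dots=\zeta_{k-1}=0$, induction in (6) gives $m_k\le\pi_{n,k}m_n\le r_0$. Multiplying the conditional probabilities of $\zeta_k=0$ proves the probability bound. On $\Omega_n$ we have $m_k\le\pi_{n,k}m_n$, which gives the rate because $\alpha_k=o(\beta_k)$.

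*(ii)* For large $k$, we have $\nu\alpha_k\le\beta_k/2$ and $\beta_{k+1}^{-1}-\beta_k^{-1}\le1/4$. Therefore

$$1+(1-\beta_k+\nu\alpha_k)\frac4{\beta_{k+1}}\le\frac4{\beta_k},$$

and iteration gives $\Lambda_k\le4/\beta_k$.

Set $T=n+\lceil1/\alpha_n\rceil$. Since $T=O(n)$, we have $\beta_T\ge\kappa\beta_n$ for a constant $\kappa>0$. Define

$$K=\frac8\kappa,\qquad c_0=\frac{\kappa^2K}{(4+K)(1+2\nu)},\qquad \vartheta_k=\frac{K}{\beta_n+c_0\beta_n^2(T-k)}\quad(n\le k\le T).$$

Then $\theta_n:=\vartheta_n\sim K\alpha_n/(c_0\beta_n^2)$. For large $n$, we prove by backward induction on $k$ that

$$\mathrm P(\Omega\mid\mathscr F_k)\ge e^{-\vartheta_km_k}-e^{-\vartheta_nr_0}. \tag{8}$$

If $m_k>r_0$, the right side is negative, so assume $m_k\le r_0$. At $k=T$, part (i) gives (8), because $\sup_{j\ge T}\pi_{T,j}=1$ and $\vartheta_T\ge2\Lambda_T$.

For $k<T$, write $\vartheta=\vartheta_{k+1}$. Since $\vartheta\beta_k\le K$, (6) and (7) give

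$$\mathbb E[e^{-\vartheta m_{k+1}}\mid\mathscr F_k]\ge\exp\Big(-\vartheta m_k\Big[1+\nu\alpha_n-\frac{\kappa^2\beta_n^2\vartheta}{4+K}\Big]\Big).$$

For large $n$, the inequality $\vartheta\ge\vartheta_n$ implies $\alpha_n\le2c_0\beta_n^2\vartheta/K$. By the choice of $c_0$, the bracket is at most

$$1-c_0\beta_n^2\vartheta/K\le1-c_0\beta_n^2\vartheta_k/K=\vartheta_k/\vartheta .$$

This proves (8), and $k=n$ gives (5). ∎

### B. Comparison of Two Runs

Fix a small closed ball around $0$ in the interior of $\mathcal X$, on a neighborhood of which all $f_i$ are $C^2$. If all agents lie in this ball, their steps are $O(\beta_k)$. For large $k$ the projection is then inactive, and

$$\mathbf X_{k+1}=\mathbf W_k\mathbf X_k-\alpha_k\mathbf G_k+\beta_k\mathbf A\mathbf E_k,\qquad \mathbf W_k=(1-\beta_k)\mathbf I+\beta_k\mathbf A,$$

where $\mathbf G_k$ has rows $\nabla f_i(\mathbf x_{i,k})$. By Assumption 1, there is $\gamma\in(0,1]$ such that $\|\mathbf W_k\mathbf Y\|\le(1-\gamma\beta_k)\|\mathbf Y\|$ whenever $\mathbf Y=\Pi\mathbf Y$ and $\beta_k\le1/2$.

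Let $\mathbf X'$ be a second run. Put $\mathbf D_k=\mathbf X_k-\mathbf X_k'$ and $y_k=\|\Pi\mathbf D_k\|$. Let $\mathbf w_k$ and $\boldsymbol\xi_k$ be the means of the rows of $\mathbf D_k$ and of $\mathbf E_k-\mathbf E'_k$. While both runs are in the ball, integrating the Hessians along the segments $[\mathbf x_{i,k},\mathbf x'_{i,k}]$ gives

$$\mathbf w_{k+1}=(\mathbf I-\alpha_k\mathbf H)\mathbf w_k+\beta_k\boldsymbol\xi_k+\alpha_k\mathbf r_k,\qquad\|\mathbf r_k\|\le\eta_k\|\mathbf w_k\|+Cy_k. \tag{9}$$

Here $\eta_k$ is the largest value of $\|\nabla^2f_i(\mathbf x)-\nabla^2f_i(0)\|$ on those segments.

Define $\mathbf J_{k+1}=\mathbf W_k\mathbf J_k+\beta_k\Pi\mathbf A(\mathbf E_k-\mathbf E_k')$, started from zero at a deterministic time, and let $\tilde y_k=\|\Pi\mathbf D_k-\mathbf J_k\|$. Then

$$\tilde y_{k+1}\le(1-\gamma\beta_k)\tilde y_k+\alpha_k\|\mathbf G_k-\mathbf G_k'\|. \tag{10}$$

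For two runs, $\|\mathbf G_k-\mathbf G_k'\|\le C(\|\mathbf w_k\|+y_k)$, and $\mathscr F_k$ denotes their joint history.

Because $\nabla f(0)=0$, (9) and (10) also hold with $\mathbf X'_k=\mathbf E'_k=\mathbf G'_k=0$. We call this the *single-run case*.

### C. Proof of Theorem 2

Choose a unit vector $\mathbf v$ with $\mathbf H\mathbf v=-\lambda\mathbf v$, $\lambda>0$ and $v^l\ne0$. Let $2\kappa$ be the smallest modulus of a negative eigenvalue of $\mathbf H$. Take $B$ inside the ball of Appendix B, so small that coordinate $l$ stays a fixed distance from the levels. Let $\eta$ be the supremum of $\|\nabla^2f_i(\mathbf x)-\nabla^2f_i(0)\|$ over $i$ and $\mathbf x\in B$. The constants below do not change when $B$ shrinks.

*Step 1: choice of starting times.* Put

$$\varpi_{n,k}=\prod_{t=n}^k(1+\lambda\alpha_t)^{-1},\qquad F_n=\sum_{k\ge n}\varpi_{n,k}^2\beta_k^2,\qquad \epsilon_n=\sup_{k\ge n}\frac{\alpha_k}{\beta_k}.$$

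Since $0<F_n\to0$, infinitely many $n$ satisfy $F_n=\max_{k\ge n}F_k$. Fix a large such $n$, and define

$$\omega_k=\prod_{t=n}^{k-1}(1+\kappa\alpha_t)^{-1},\qquad \mathcal A(e)=\sum_{k\ge n}\alpha_k\omega_{k+1}e_k .$$

We have $\omega_k-\omega_{k+1}=\kappa\alpha_k\omega_{k+1}$ and $\omega_k\to0$, so $\mathcal A(1)=1/\kappa$. Also

$$\beta_k^2=(1+\lambda\alpha_k)^2F_k-F_{k+1}\le F_k-F_{k+1}+3\lambda\alpha_kF_n.$$

Multiplying by $\omega_{k+1}$ and summing yields

$$\sum_{k\ge n}\omega_{k+1}\beta_k^2\le CF_n. \tag{11}$$

For a bounded sequence $e_k\ge0$ with $e_n=0$, summation by parts gives

$$\sum_{k\ge n}\omega_{k+1}(e_{k+1}-e_k)=\kappa\mathcal A(e)\ge0. \tag{12}$$

In particular, for such a sequence,

$$e_{k+1}\le(1-\gamma\beta_k)e_k+e'_k\ \text{ for all }k\ge n\quad\Longrightarrow\quad\mathcal A(e)\le\frac{\epsilon_n}\gamma\sum_{k\ge n}\omega_{k+1}e'_k. \tag{13}$$

*Step 2: a bound for runs that stay.* Start two independent runs from the same state at time $n$, with $\mathbf J_n=0$. Let $\tau$ be the first time $k\ge n$ at which an agent of either run is outside $B$. Set

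$$\mathbf M_k=\sum_{t=n}^{k-1}\beta_t\boldsymbol\xi_t,\qquad V=\sum_{n\le k<\tau}\varpi_{n,k}\beta_k\langle\mathbf v,\boldsymbol\xi_k\rangle .$$

The martingale $\mathbf M_k$ is almost surely bounded, and $\mathbf J_k$ is bounded by its recursion.

Work on $\{\tau=\infty\}$. There $\mathbf w_k$ is bounded and $\mathbf w_n=0$. Take the inner product of (9) with $\varpi_{n,k}\mathbf v$ and sum over $k$. Since $\varpi_{n,k}\le\omega_{k+1}\to0$, we obtain $|V|\le\mathcal A(\|\mathbf r\|)$.

Let $z_k^-$ and $z_k^+$ be the norms of the components of $\mathbf w_k-\mathbf M_k$ in the negative eigenspace of $\mathbf H$ and in its orthogonal complement. With $e_k=\|\mathbf r_k-\mathbf H\mathbf M_k\|$, (9) gives

$$z^-_{k+1}-z^-_k\ge\alpha_k(2\kappa z_k^--e_k),\qquad z^+_{k+1}-z_k^+\le\alpha_ke_k .$$

By (12), both $\mathcal A(z^-)$ and $\mathcal A(z^+)$ are at most $\mathcal A(e)/\kappa$. Hence

$$\mathcal A(\|\mathbf w\|)\le C\mathcal A(\|\mathbf r\|+\|\mathbf M\|).$$

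By (10) and (13),

$$\mathcal A(y)\le\mathcal A(\|\mathbf J\|)+C\epsilon_n\mathcal A(\|\mathbf w\|+y).$$

Insert these bounds in $\mathcal A(\|\mathbf r\|)\le\eta\mathcal A(\|\mathbf w\|)+C\mathcal A(y)$. For small $\eta$ and $\epsilon_n$, rearranging gives

$$|V|\le\Theta:=C(\eta+\epsilon_n)\mathcal A(\|\mathbf M\|)+C\mathcal A(\|\mathbf J\|)\qquad\text{on }\{\tau=\infty\}. \tag{14}$$

*Step 3: the noise violates this bound with a fixed probability.* By (11) and (12), $\mathcal A(\mathbb E\|\mathbf M\|^2)\le CF_n$. Moreover,

$$\mathbb E\|\mathbf J_{k+1}\|^2\le(1-\gamma\beta_k)\mathbb E\|\mathbf J_k\|^2+C\beta_k^2,$$

so (11) and (13) give $\mathcal A(\mathbb E\|\mathbf J\|^2)\le C\epsilon_nF_n$. By the Cauchy–Schwarz inequality, $\mathbb E\Theta\le C(\eta+\sqrt{\epsilon_n})\sqrt{F_n}$.

Suppose $\mathrm P(\tau=\infty)\ge1/2$. By (2), the conditional variance of $\langle\mathbf v,\boldsymbol\xi_k\rangle$ is at least $c$ for $k<\tau$. Thus $\mathbb EV^2\ge cF_n$. Since $\boldsymbol\xi_k$ is bounded, Burkholder's inequality gives $\mathbb EV^4\le CF_n^2$. The Paley–Zygmund inequality then provides a constant $c_1\in(0,1)$ such that $\mathrm P(|V|\ge c_1\sqrt{F_n})\ge c_1$.

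Choose $B$ small and $n$ large, so that Markov's inequality gives $\mathrm P(\Theta\ge c_1\sqrt{F_n})\le c_1/2$. By (14), $\mathrm P(\tau=\infty)\le1-c_1/2$. This bound also holds if $\mathrm P(\tau=\infty)<1/2$.

Let $\Gamma_j$ be the event that all agents of one run stay in $B$ from time $j$ on. By independence of the two runs,

$$\mathrm P(\Gamma_j\mid\mathscr F_n)^2\le\mathrm P(\Gamma_n\mid\mathscr F_n)^2\le1-c_1/2$$

for infinitely many deterministic $n\ge j$. Lévy's law gives $\mathrm P(\Gamma_j)=0$ for every $j$. ∎

### D. Proof of Proposition 1

Let $\mathcal Z_j$ be the set of stationary points in $O$ with Hessian of rank $j\ge1$. Given $\mathbf x_0\in \mathcal Z_j$, let $\mathbf P$ be the orthogonal projector onto the range of $\nabla^2f(\mathbf x_0)$. Near $\mathbf x_0$, the map $\mathbf P\nabla f$ is a submersion into that range. Its zero set is therefore a $C^d$ manifold $\mathcal M$ of dimension $d-j$ that contains all nearby stationary points. Countably many such manifolds cover $\mathcal Z_j$.

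At $\mathbf x\in \mathcal Z_j\cap\mathcal M$, the tangent space $\ker(\mathbf P\nabla^2f(\mathbf x))$ contains $\ker\nabla^2f(\mathbf x)$. The two spaces have the same dimension, so they are equal.

Suppose this $\mathbf x$ is a strict saddle with $U(\mathbf x)=S$. An eigenvector with a negative eigenvalue is supported in $S$ and is orthogonal to the tangent space. Hence the coordinate projection $\mathcal M\to\mathbb R^S$ has a non-surjective differential at $\mathbf x$.

Sard's theorem states that the critical values of a $C^r$ map from dimension $p$ to dimension $q$ form a null set if $r\ge\max\{1,p-q+1\}$. It follows that

$$\{(x^l)_{l\in S}:\mathbf x\in O\text{ is a strict saddle with }U(\mathbf x)=S\}$$

is null in $\mathbb R^S$. So is the union of its translates by $\Delta\mathbb Z^S$.

There are finitely many sets $S$. For almost every $\mathbf u$, therefore, every strict saddle in $O$ satisfies the hypothesis of Theorem 2. Countably many of the resulting balls cover these saddles, which proves the claim. ∎

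### E. Proof of Lemma 1

We treat the single-run case on $\Gamma$ and the two-run case on $\Gamma\cap\Gamma'$ together. Constants in pathwise bounds may be random. We use two standard facts.

First, let $\iota_k$ be $\alpha_k$ or $\beta_k$. If $e_k\ge0$ and $e_{k+1}\le(1-c\iota_k)e_k+C\iota_kk^{-p}$ eventually, then $e_k=O(k^{-p})$. Indeed, $k\iota_k\to\infty$, so a large multiple of $k^{-p}$ is a supersolution.

Second, we use Freedman's inequality [16]. If a martingale $M$ starts at zero, has increments bounded by $L$ and has predictable variation $\langle M\rangle$, then

$$\mathrm P(|M_k|\ge x,\ \langle M\rangle_k\le v)\le2\exp\big(-x^2/(2v+2Lx)\big).$$

*One improvement step.* Suppose that for some $0\le s\le b$ and $t\ge0$,

$$\|\mathbf X_k\|+\|\mathbf X'_k\|\preceq k^{-s},\qquad\|\mathbf G_k-\mathbf G_k'\|\preceq k^{-t}.$$

We claim that

$$y_k\preceq k^{-\min\{(b+s)/2,\ a-b+t\}},\qquad\|\mathbf D_k\|\preceq k^{-\min\{(2b-a+s)/2,\ a-b+t\}}. \tag{15}$$

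Start $\mathbf J_k$ and the recursion $\mathbf n_{k+1}=(1-\alpha_k)\mathbf n_k+\beta_k\boldsymbol\xi_k$ from zero at a fixed large time. Each entry of $\mathbf n_k$ or $\mathbf J_k$ is a sum of martingale differences with deterministic coefficients. Times before $k/2$ contribute $O(ke^{-ck^{1-a}})$. Each remaining term is $O(k^{-b})$.

By (2), the predictable variation of the remaining terms is $\preceq k^{-(2b-a+s)}$ for $\mathbf n_k$ and $\preceq k^{-(b+s)}$ for $\mathbf J_k$. Write either bound as $k^{-2p}$, and note that $p\le b$. Freedman's inequality with $x=k^{\delta-p}$ and $v=k^{\delta-2p}$ gives the summable bound $2e^{-ck^\delta}$. By the Borel–Cantelli lemma,

$$\|\mathbf n_k\|\preceq k^{-(2b-a+s)/2},\qquad\|\mathbf J_k\|\preceq k^{-(b+s)/2}.$$

By (10) and the first fact, $\tilde y_k\preceq k^{-(a-b+t)}$. This proves the first half of (15).

Next, $\mathbf z_k=\mathbf w_k-\mathbf n_k$ tends to zero and satisfies

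$$\mathbf z_{k+1}=(\mathbf I-\alpha_k\mathbf H)\mathbf z_k+\alpha_k\big[(\mathbf I-\mathbf H)\mathbf n_k+\mathbf r_k\big].$$

Let $z_k^-$ and $z_k^+$ be the norms of its components in the negative and positive eigenspaces of $\mathbf H$. Let $\mu$ be the smallest modulus of an eigenvalue. Fix $0<p<\min\{(2b-a+s)/2,\ a-b+t\}$. Since $\eta_k\to0$, the bracket eventually has norm at most $\frac\mu4(z_k^-+z_k^+)+C_1k^{-p}$. The increment of $z_k^--z_k^+$ is therefore at least

$$\alpha_k\big[\tfrac\mu2(z^-_k+z^+_k)-2C_1k^{-p}\big].$$

If $z_k^--z_k^+>4C_1k^{-p}/\mu$ at a large time, this difference would increase forever, contradicting $\mathbf z_k\to0$. Hence $z^-_k\le z_k^++4C_1k^{-p}/\mu$ eventually, and then

$$z^+_{k+1}\le(1-\mu\alpha_k/2)z_k^++2C_1\alpha_kk^{-p}.$$

It follows that $\|\mathbf z_k\|=O(k^{-p})$, which completes the proof of (15).

*Iteration.* For (a), use the single-run case with $t=0$, starting from $s=0$. The successive exponents given by (15) increase to $s_*$. For (b), we have $\|\mathbf G_k\|\le C\|\mathbf X_k\|$, so we may take $t=s$. The exponents then increase to $2b-a$. By the definition of $\preceq$, the limiting exponents are valid too.

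For (c), fix $s=s_*$ and use $\|\mathbf G_k-\mathbf G'_k\|\le C\|\mathbf D_k\|$. Each application of (15) replaces $t$ by $\min\{t_*,t+a-b\}$, so $t$ reaches $t_*$ in finitely many steps. The bound on $y_k$ follows because $(b+s_*)/2=t_*+(a-b)/2$. ∎

### F. Proof of Theorem 3

All constants in this proof are deterministic. On the block $n\le k\le2n$, we have $\alpha_k\asymp\alpha_n$ and $\beta_k\asymp\beta_n$. Fix $0<\delta<\min\{(1-a)/2,\ s_*/4\}$.

*(i)* Choose a unit vector $\mathbf v$ with $\mathbf H\mathbf v=-\lambda\mathbf v$, $\lambda>0$ and $v^l\neq0$. Let $\mathbf x^l_k\in\mathbb R^N$ be column $l$ of $\mathbf X_k$, and let $\mathbf h=(\partial_lf_i(0))_i\ne0$. Put

$$\epsilon=\alpha_n/\beta_n,\qquad R=n^{-t_*},\qquad\chi_k=\min\{1,\|\mathbf x_k^l\|/\epsilon\}.$$

Note that $\beta_n=o(\epsilon)$ and $\beta_n=o(R)$.

Take an independent copy $\mathbf X'$. Let $\tau$ be the first $k\ge n$, capped at $2n$, at which one of the inequalities

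$$\|\mathbf X_k\|+\|\mathbf X_k'\|\le n^{-s_*/2},\qquad\|\mathbf w_k\|\le n^\delta R,\qquad\|\mathbf r_k\|\le n^{-s_*/4}R$$

fails. Since $\eta_k\le C(\|\mathbf X_k\|+\|\mathbf X_k'\|)$, Lemma 1 and (9) give $\|\mathbf r_k\|\preceq k^{-t_*-s_*/2}$ on $\Gamma\cap\Gamma'$. Together with Lemma 1 and Fatou's lemma, this yields

$$\liminf_{n\to\infty}\mathrm P(\tau=2n)\ge\mathrm P(\Gamma)^2. \tag{16}$$

We estimate $\Sigma_n=\mathbb E\sum_{k=n}^{\tau-1}\chi_k$ from both sides.

*Step 1: unequal gradients keep coordinate $l$ away from the level.* Choose $\phi\in C^2(\mathbb R^N)$ supported in the unit ball, with $\nabla\phi(0)=-\mathbf h$. Let $\Phi_k=\epsilon\,\phi(\mathbf x^l_k/\epsilon)$. We claim that, for large $n$ and $k<\tau$,

$$\mathbb E[\Phi_{k+1}-\Phi_k\mid\mathscr F_k]\ge\alpha_n(c-C\chi_k). \tag{17}$$

Suppose first that $\|\mathbf x_k^l\|>2\epsilon$. The step is $O(\beta_n)=o(\epsilon)$, so $\Phi_k=\Phi_{k+1}=0$. Since $\chi_k=1$, (17) holds whenever $C\ge c$.

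Otherwise, the conditional mean of $\mathbf x_{k+1}^l-\mathbf x_k^l$ is

$$\beta_k(\mathbf A-\mathbf I)\mathbf x^l_k-\alpha_k(\mathbf h+o(1))=-\alpha_k\big(\mathbf h+O(\chi_k)+o(1)\big).$$

By (2), its conditional second moment is $O(\alpha_n^2+\beta_n^2\epsilon)=o(\alpha_n\epsilon)$. Moreover, $\nabla\phi(\mathbf x_k^l/\epsilon)=-\mathbf h+O(\chi_k)$. Taylor's formula now gives (17).

Sum (17) up to $\tau$. Since $|\Phi_k|\le C\epsilon$ and $\epsilon/\alpha_n=1/\beta_n=o(n)$,

$$\Sigma_n\ge c\,n\,\mathrm P(\tau=2n)-o(n). \tag{18}$$

*Step 2: time spent away from the level separates the runs.* Let $Z_k=\langle\mathbf v,\mathbf w_k\rangle$. By (9),

$$Z_{k+1}-Z_k=\alpha_k\big(\lambda Z_k+\langle\mathbf v,\mathbf r_k\rangle\big)+\beta_k\langle\mathbf v,\boldsymbol\xi_k\rangle.$$

For $k<\tau$, this increment is $O(\beta_n)$. By (2) and independence,

$$\operatorname{Var}(\langle\mathbf v,\boldsymbol\xi_k\rangle\mid\mathscr F_k)\ge\frac1{2N^2}\sum_{i,j}(v^j)^2\big(|x^j_{i,k}|+|x'^{\,j}_{i,k}|\big)\ge c\big(|Z_k|+\|\mathbf x^l_k\|\big).$$

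Define $\psi$ by $\psi(0)=\psi'(0)=0$ and $\psi''(z)=1/(\beta_n+|z|)$. Then

$$z\psi'(z)\ge\psi(z)\ge0,\qquad|\psi'(z)|=\ln(1+|z|/\beta_n).$$

Between $Z_k$ and $Z_{k+1}$ we have $\psi''\ge c/(\beta_n+|Z_k|)$. Apply Taylor's formula and drop the nonnegative term $\lambda\alpha_kZ_k\psi'(Z_k)$. For $k<\tau$, this gives

$$\mathbb E[\psi(Z_{k+1})-\psi(Z_k)\mid\mathscr F_k]\ge c\beta_n^2\,\frac{|Z_k|+\|\mathbf x^l_k\|}{|Z_k|+\beta_n}-C\alpha_nn^{-s_*/4}R\ln n. \tag{19}$$

For large $n$, the fraction in (19) is at least $\chi_k$, and it is also at least $\epsilon\chi_k/(2n^\delta R)$. If $s_*=2b-a$, use the first bound and $\beta_n^2\asymp\alpha_nR$. If $s_*=a-b$, use the second bound and $\beta_n^2\epsilon\asymp\alpha_nR^2$. In both cases, the first term on the right of (19) is at least $c\alpha_nn^{-\delta}R\chi_k$.

If $\tau>n$, then $|Z_\tau|\le2n^\delta R$. Thus in every case $\psi(Z_\tau)-\psi(Z_n)\le Cn^\delta R\ln n$. Summing (19) up to $\tau$ yields

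$$\Sigma_n\le C\big(n^{a+2\delta}+n^{1+\delta-s_*/4}\big)\ln n=o(n).$$

By (18), $\mathrm P(\tau=2n)\to0$. By (16), $\mathrm P(\Gamma)=0$.

*(ii)* Condition (4) holds with $S=\{1,\dots,d\}$, so $\Omega\subset\Gamma$ by Theorem 1. For the converse, we show that a convergent run enters the capture radius infinitely often.

Let $\mathbf Y_k=\Pi\mathbf X_k$. For small $\|\mathbf X_k\|$ and large $k$, the single-run recursions and (2) give

$$\mathbb E[\langle\bar{\mathbf x}_{k+1},\mathbf H\bar{\mathbf x}_{k+1}\rangle\mid\mathscr F_k]\le\langle\bar{\mathbf x}_k,\mathbf H\bar{\mathbf x}_k\rangle-\alpha_k\|\mathbf H\bar{\mathbf x}_k\|^2+C\alpha_k\|\mathbf Y_k\|^2+C\beta_k^2\|\mathbf X_k\|,$$

$$\mathbb E[\|\mathbf Y_{k+1}\|^2\mid\mathscr F_k]\le(1-\gamma\beta_k)\|\mathbf Y_k\|^2+C\frac{\alpha_k^2}{\beta_k}\|\mathbf X_k\|^2+C\beta_k^2\|\mathbf X_k\|.$$

Here we used Young's inequality, the invertibility of $\mathbf H$ and $\|\mathbf G_k\|\le C\|\mathbf X_k\|$. Since $\alpha_k=o(\beta_k)$, the process $\Psi_k=-\langle\bar{\mathbf x}_k,\mathbf H\bar{\mathbf x}_k\rangle-\|\mathbf Y_k\|^2$ satisfies

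$$\mathbb E[\Psi_{k+1}-\Psi_k\mid\mathscr F_k]\ge c_2\alpha_k\|\mathbf X_k\|^2-C_2\beta_k^2\|\mathbf X_k\|.$$

Put $\rho_k=\beta_k^2/\alpha_k$ and $K=2C_2/c_2$. Let $\tau$ now be the first $k\ge n$, capped at $2n$, with $\|\mathbf X_k\|\notin[K\rho_k,\ n^\delta\rho_n]$. Note that $n^\delta\rho_n\to0$.

Before $\tau$, the drift of $\Psi_k$ is at least $c\alpha_n\rho_n^2$. The steps of $\mathbf X_k$ are $O(\beta_n)=o(\rho_n)$, so $\Psi_\tau-\Psi_n\le Cn^{2\delta}\rho_n^2$. Therefore

$$\mathrm P(\tau=2n)\le Cn^{2\delta+a-1},$$

which is summable along $n=2^j$.

Almost surely on $\Gamma$, Lemma 1(b) excludes an exit through the upper endpoint for large $n$. By the Borel–Cantelli lemma, $\|\mathbf X_k\|<K\rho_k$ then occurs infinitely often. At those times $\theta_km_k$ is bounded, so (5) gives $\limsup_k\mathrm P(\Omega\mid\mathscr F_k)>0$. By Lévy's law, $\Omega$ occurs almost surely on $\Gamma$. ∎

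## References

[1] Z. Xia, J. Du and Y. Ren, "Convergence theory of generalized distributed subgradient method with random quantization," arXiv:2207.10969, July 2022.

[2] T. T. Doan, S. T. Maguluri and J. Romberg, "Convergence rates of distributed gradient methods under random quantization: A stochastic approximation approach," *IEEE Trans. Autom. Control*, vol. 66, 2021.

[3] A. Reisizadeh, A. Mokhtari, H. Hassani and R. Pedarsani, "An exact quantized decentralized gradient descent algorithm," *IEEE Trans. Signal Process.*, vol. 67, 2019.

[4] Y. Bo and Y. Wang, "Quantization avoids saddle points in distributed optimization," *Proc. Natl. Acad. Sci. USA*, vol. 121, e2319625121, 2024.

[5] R. Pemantle, "Nonconvergence to unstable points in urn models and stochastic approximations," *Ann. Probab.*, vol. 18, 1990.

[6] O. Brandière and M. Duflo, "Les algorithmes stochastiques contournent-ils les pièges?" *Ann. Inst. H. Poincaré Probab. Statist.*, vol. 32, 1996.

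[7] O. Raimond and P. Tarrès, "Non-convergence to unstable equilibriums for continuous-time and discrete-time stochastic processes," arXiv:2311.02978, 2023.

[8] T. Tatarenko and B. Touri, "Non-convex distributed optimization," *IEEE Trans. Autom. Control*, vol. 62, 2017.

[9] B. Swenson, R. Murray, H. V. Poor and S. Kar, "Distributed stochastic gradient descent: Nonconvexity, nonsmoothness, and convergence to local minima," *J. Mach. Learn. Res.*, vol. 23, 2022; arXiv:2003.02818.

[10] D. Lamberton, G. Pagès and P. Tarrès, "When can the two-armed bandit algorithm be trusted?" *Ann. Appl. Probab.*, vol. 14, pp. 1424–1454, 2004.

[11] G. Aletti, I. Crimaldi and A. Ghiglietti, "Networks of reinforced stochastic processes: Probability of asymptotic polarization and related general results," arXiv:2212.07687, 2022.

[12] F. Chen, D. Kunin, A. Yamamura and S. Ganguli, "Stochastic collapse: How gradient noise attracts SGD dynamics towards simpler subnetworks," arXiv:2306.04251, 2023.

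[13] L. Ziyin, "Symmetry induces structure and constraint of learning," arXiv:2309.16932, 2023.

[14] N. Kim and S. Park, "On gradient descent with stochastic rounding on fixed-point grids for quadratic objectives," arXiv:2612.06845, 2026.

[15] C. Jin, R. Ge, P. Netrapalli, S. M. Kakade and M. I. Jordan, "How to escape saddle points efficiently," in *Proc. ICML*, 2017.

[16] D. A. Freedman, "On tail probabilities for martingales," *Ann. Probab.*, vol. 3, pp. 100–118, 1975.
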